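\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{algo}{Algorithm}[section]
\numberwithin{equation}{section}
\newcommand{\Fix}{\mathrm{Fix}}
\newcommand{\Ot}{\widetilde O}
\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}

\begin{document}

\begin{center}
{\large\bf Exact Line Search Fixed Point Algorithms:\\
An Iterated Logarithm Threshold for the Search Interval}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\noindent{\bf Abstract:}
This paper studies the Krasnosel'ski\u\i-Mann algorithm for a nonexpansive mapping on a real Hilbert space when the $n$th step size minimizes the fixed point residual over $[1/2,A_n]$, where $(A_n)$ is nondecreasing. We ask how long these intervals may be. We prove that the residual tends to zero for every mapping with a fixed point, from every starting index and starting point, if and only if $\sum_n (nA_ne^{2A_n})^{-1}=\infty$. The critical length is thus $\frac12\log\log n$. In particular, the unrestricted method of minimal residuals can escape to infinity with residuals bounded away from zero, even if every line search has a unique solution. For a fixed interval $[1/2,A]$, weak convergence and the rate $O(n^{-1/2})$ are guaranteed exactly when $A\le1$. For $A>1$, we determine the worst-case exponent within a factor of three; it is of order $e^{-2A}/A$. In contrast, for projected gradient mappings arising in constrained smooth convex optimization, every fixed interval gives weak convergence and a residual of order $o(1/n)$.

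\section{Introduction}\label{sec:1}

Let $H$ be a real Hilbert space and let $T\colon H\to H$ be nonexpansive, that is, $1$-Lipschitz. We are concerned with the problem
\begin{align}\label{prob}
\text{find } x^\star\in\Fix(T):=\{x\in H\colon T(x)=x\},
\end{align}
which is always assumed to have a solution. The Krasnosel'ski\u\i-Mann algorithm
\begin{align}\label{KM}
x_{n+1}:=x_n+\alpha_n(T(x_n)-x_n)
\end{align}
converges weakly to a solution if $\alpha_n\in[0,1]$ and $\sum_n\alpha_n(1-\alpha_n)=\infty$ \cite[Theorem 5.14]{BC}. With a constant step size in $(0,1)$, the residual $\|x_n-T(x_n)\|$ is $O(n^{-1/2})$ \cite{CSV}.

Since the residual can be observed, it is natural to choose $\alpha_n$ by looking at
\begin{align}\label{P}
P_n(\alpha):=\|x_n(\alpha)-T(x_n(\alpha))\|^2,\quad
x_n(\alpha):=x_n+\alpha(T(x_n)-x_n).
\end{align}
For linear equations, minimizing $P_n$ over $\R$ is the method of minimal residuals of Krasnosel'ski\u\i\ and Kre\u\i n \cite{KK}. Magnanti and Perakis \cite{MP} developed line searches for nonlinear mappings with potentials such as $P_n(\alpha)-\beta\alpha(1-\alpha)P_n(0)$, $\beta>0$. Iiduka \cite[Section 1]{Iiduka} posed the problem of minimizing $P_n$ itself over $[0,1]$, and replaced it with Wolfe-type conditions that also apply to conjugate gradient directions.

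The endpoint $1$ in that problem is inherited from the classical theory. The line search itself does not need it. A longer interval can only lower the residual reached in the current iteration, and the routine used in the experiments of \cite[Section 3]{Iiduka} is allowed to double the trial step size beyond $1$. This raises the following question.
\begin{quote}
{\em How far may an exact line search on $P_n$ look without destroying convergence?}
\end{quote}

The closest results that we know of admit long steps under a safeguard. Giselsson, F\"alt, and Boyd \cite[Theorem 2]{GFB} proved in finite dimensions that the residual tends to zero if step sizes are bounded and a long step is accepted only when it beats the residual of a nominal step by a fixed factor $1-\epsilon$. The SuperMann framework of Themelis and Patrinos \cite[Theorem IV.1]{TP} gives weak convergence in Hilbert spaces, and likewise ties every update that may move away from $\Fix(T)$ to a decrease of the residual by a fixed factor. An exact line search has no such margin, since it may take a long step for an arbitrarily small gain. Bolte and Pauwels \cite{BP} showed that gradient descent with exact line search on a smooth convex function can have nonconvergent iterates, but that search minimizes the objective function rather than the residual.

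The main contribution of this paper is an exact answer to the question. Let $\alpha_n$ minimize $P_n$ over $[1/2,A_n]$, with $(A_n)$ nondecreasing. Theorem \ref{thm:1} shows that the residual is guaranteed to tend to zero if and only if
\begin{align}\label{series}
\sum_{n=1}^\infty\frac{1}{nA_ne^{2A_n}}=\infty .
\end{align}
For example, if $A_n=\frac12\log\log n+\kappa\log\log\log n$ for large $n$, then \eqref{series} holds exactly when $\kappa\le0$. The negative half of the theorem includes the case $A_n=\infty$.

Theorem \ref{thm:2} treats a fixed interval $[1/2,A]$. Define the nondecreasing function
\begin{align}\label{K}
K(a):=\begin{cases}
0 & (1\le a\le2),\\
a(a-2) & (2\le a\le3),\\
ae^{a-3} & (a\ge3).
\end{cases}
\end{align}
If $\gamma(A)$ is the supremum of the exponents $\gamma$ for which the residual is always $O(n^{-\gamma})$, then for $A>1$,
\begin{align}\label{gamma}
\frac1{2+2K(2A)}\le\gamma(A)\le\frac1{2+\frac23K(2A)}<\frac12 .
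\end{align}
Thus $1/8\le\gamma(3/2)\le1/4$ and $\gamma(5)<1/7000$. Moreover, the iterates can be unbounded for every $A>1$. The endpoint $1$ used in \cite{Iiduka} is therefore the largest one that preserves either weak convergence or the classical rate. Theorem \ref{thm:3} shows that these losses do not occur for projected gradient mappings.

The positive results rest on one estimate: while the residual norm stays almost constant along a search line, the residual vector can turn at most exponentially fast (Lemma \ref{lem:turn}). The counterexamples follow this extremal turning along a polygonal spiral in $L^2(\R)$. Prescribing an orbit and then extending the mapping is a classical device, used by Genel and Lindenstrauss \cite{GL}; see \cite{BT} for recent counterexamples on firmly nonexpansive iterations. Here we must also control the mapping on every search line.

We write $P_C$ for the metric projection onto a closed convex set $C$, and $t_+:=\max\{t,0\}$. Two standard facts will be used. First, a nonexpansive mapping from a subset of $H$ into $H$ has a nonexpansive extension to $H$ (the Kirszbraun--Valentine theorem \cite{Val}). Second, if $x_n-T(x_n)\to0$ and $(\|x_n-x^\star\|)$ converges for every $x^\star\in\Fix(T)$, then $(x_n)$ converges weakly to a fixed point (Opial's argument \cite{Opial}).

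\section{The exact line search fixed point algorithm}\label{sec:2}

The algorithm to be analyzed is the following.

\begin{algo}\label{algo}
\text{}

Step 0. Take a nondecreasing sequence $(A_n)_{n\ge0}\subset[1/2,\infty]$, a starting index $n_0\ge0$, and $x_{n_0}\in H$. Set $n:=n_0$.

Step 1. If $x_n=T(x_n)$, stop. Otherwise, find a minimizer $\alpha_n$ of $P_n$ over $\{\alpha\in\R\colon1/2\le\alpha\le A_n\}$.

Step 2. Define $x_{n+1}$ by \eqref{KM}, increase $n$ by one, and return to Step 1.
\end{algo}

A positive lower endpoint is needed because $P_n$ can be constant on $[0,A_n]$, in which case $\alpha_n=0$ would be a minimizer. It plays no role in our counterexamples. The free starting index makes convergence a property of the tail of $(A_n)$, and it is irrelevant when $(A_n)$ is constant. A sequence that stops is regarded as constant from then on.

It is convenient to use $G:=(\mathrm{Id}-T)/2$. The nonexpansivity of $T$ is equivalent to
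\begin{align}\label{firm}
\ip{G(x)-G(y)}{x-y}\ge\|G(x)-G(y)\|^2\quad(x,y\in H).
\end{align}
Given $x^\star\in\Fix(T)$, we put
\begin{align*}
a_n:=2\alpha_n,\quad r_n:=\|G(x_n)\|,\quad
\delta_n:=1-\frac{r_{n+1}^2}{r_n^2},\quad V_n:=\|x_n-x^\star\|^2,
\end{align*}
so that $x_{n+1}=x_n-a_nG(x_n)$ and $a_n\ge1$.

\subsection{Convergence analysis of Algorithm \ref{algo}}

Terms of \eqref{series} with $A_n=\infty$ are understood to be zero.

\begin{thm}\label{thm:1}
\begin{enumerate}
\item[{\em(i)}] If \eqref{series} holds, then every sequence generated by Algorithm \ref{algo} satisfies $\|x_n-T(x_n)\|\to0$.
\item[{\em(ii)}] If \eqref{series} fails, then there are a nonexpansive mapping $T$ on $L^2(\R)$ with $T(0)=0$, an index $n_0$, and a point $x_{n_0}$ for which Algorithm \ref{algo} generates exactly one sequence, each $\alpha_n$ is the unique minimizer of $P_n$ over $\R$, and
\begin{align*}
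\lim_{n\to\infty}\|x_n-T(x_n)\|>0,\qquad\lim_{n\to\infty}\|x_n\|=\infty .
\end{align*}
\end{enumerate}
\end{thm}

\subsubsection{Proof of Theorem \ref{thm:1}(i)}

\begin{lem}\label{lem:turn}
Let $x\in H$ and $g:=G(x)$. Then $\|G(x-g)\|\le\|g\|$ and, for all $t\ge1$,
\begin{align*}
\|G(x-tg)-g\|^2\le e^{2(t-1)}\Big(\|g\|^2-\min_{1\le s\le t}\|G(x-sg)\|^2\Big).
\end{align*}
\end{lem}

\begin{proof}
The curve $D(s):=g-G(x-sg)$ is Lipschitz, and hence differentiable almost everywhere. By \eqref{firm},
\begin{align*}
\|D(1)\|^2\le\ip{D(1)}g,\qquad\|D'(s)\|^2\le\ip{D'(s)}g\quad\text{a.e.}
\end{align*}
We have $\|g\|^2-\|G(x-sg)\|^2=2\ip{D(s)}g-\|D(s)\|^2$, which is nonnegative at $s=1$. Let $\mu$ be its maximum on $[1,t]$, and put $Z:=2\|D\|^2-2\ip Dg+\mu$. Then $Z(1)\le\mu$ and $\|D\|^2\le Z$ on $[1,t]$. Almost everywhere on this interval,
\begin{align*}
Z'\le4\ip D{D'}-2\|D'\|^2\le2\|D\|^2\le2Z .
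\end{align*}
Hence $\|D(t)\|^2\le Z(t)\le e^{2(t-1)}\mu$.
\end{proof}

The next lemma says that moving away from a fixed point must be paid for by a decrease of the residual.

\begin{lem}\label{lem:step}
Each iteration of Algorithm \ref{algo} satisfies $r_{n+1}^2\le r_n^2\le V_n$ and
\begin{enumerate}
\item[{\em(i)}] $V_{n+1}+r_n^2\le V_n\exp(36a_ne^{a_n}\delta_n)$;
\item[{\em(ii)}] $V_{n+1}-V_n\le K(a_n)\delta_n\left(V_n+(a_n+2)^2r_n^2\right)$.
\end{enumerate}
\end{lem}

\begin{proof}
Translate so that $x^\star=0$, omit the index $n$, and write $g:=G(x)$ and $V^+:=V_{n+1}$. Lemma \ref{lem:turn} gives $r_{n+1}\le r$. By \eqref{firm}, $\ip gx\ge r^2$, and so $r\le\|x\|$. Also,
\begin{align}\label{dV}
V^+-V=a\left(ar^2-2\ip gx\right).
\end{align}
Let $t\in[1,a]$, $\theta:=e^{t-1}\sqrt\delta$, and $D:=g-G(x-tg)$. The choice of $\alpha_n$ and Lemma \ref{lem:turn} give $\|D\|\le\theta r$. Expanding $\ip{g-D}{x-tg}\ge\|g-D\|^2$, we obtain
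\begin{align}\label{key}
\begin{split}
\ip gx&\ge(t+1)r^2+\ip D{x-(t+2)g}\\
&\ge(t+1)r^2-\theta r\|x-(t+2)g\|.
\end{split}
\end{align}

(i) Take $t:=\max\{1,a/2\}$, so that $\theta^2\le e^a\delta$. If $\theta>1/2$, then \eqref{dV} gives
\begin{align*}
V^++r^2\le V+(a-1)^2r^2\le Ve^{2a}\le Ve^{8a\theta^2}.
\end{align*}
If $\theta\le1/2$, then \eqref{key} gives $\|x\|\ge(t+1)r-(\|x\|+(t+2)r)/2$, that is, $tr\le3\|x\|$. Thus $\|x-(t+2)g\|\le6\|x\|$, and \eqref{dV} and \eqref{key} yield
\begin{align*}
V^+-V\le a\left(-2r^2+12\theta r\|x\|\right)\le-ar^2+36a\theta^2V .
\end{align*}
In both cases (i) follows.

(ii) For $a\le2$, use \eqref{dV} and $\ip gx\ge r^2$. For $a>2$, define $y\ge0$ by $r^2y^2=\delta(V+(a+2)^2r^2)$. Since $\ip gx\ge0$, we have $\|x-(t+2)g\|^2\le V+(a+2)^2r^2$, and \eqref{key} gives $\ip gx\ge r^2(t+1-e^{t-1}y)$. If $a\le3$, we take $t=1$ and also use $\ip gx\ge r^2$ to get
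\begin{align*}
V^+-V\le ar^2\left(a-2-2(1-y)_+\right)\le a(a-2)r^2y^2 .
\end{align*}
If $a\ge3$, we take $t=(a-1)/2$ to get
$V^+-V\le ar^2(2e^{t-1}y-1)\le ae^{a-3}r^2y^2$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:1}(i)]
All $A_n$ are finite by \eqref{series}. Suppose that $r_n$ decreases to $r_\infty>0$. Then $\sum_n\delta_n<\infty$. Put $\Lambda_n:=72A_ne^{2A_n}$ and $Z_n:=V_n+(n-n_0)r_\infty^2$. Lemma \ref{lem:step}(i) gives $Z_{n+1}\le Z_ne^{\Lambda_n\delta_n}$. Since $Z_n$ grows at least linearly, there is $M\ge0$ such that
\begin{align*}
\sum_{k=n_0}^n\Big(\Lambda_k\delta_k-\frac1{k+1}\Big)\ge-M\quad(n\ge n_0).
\end{align*}
The weights $1/\Lambda_k$ are positive and nonincreasing, so summation by parts gives
\begin{align*}
\sum_{k=n_0}^n\delta_k\ge\sum_{k=n_0}^n\frac1{(k+1)\Lambda_k}-\frac M{\Lambda_{n_0}} .
\end{align*}
The right-hand side tends to infinity by \eqref{series}, which is a contradiction.
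\end{proof}

\subsubsection{Nonexpansive mappings along polygonal spirals}

The construction given here serves both Theorem \ref{thm:1}(ii) and Theorem \ref{thm:2}(ii). For $\phi\in\R$, let $U(\phi)\in L^2(\R)$ be the function $\xi\mapsto(2/\pi)^{1/4}e^{-(\xi-\phi)^2}$. The curve $U$ is smooth, each of its derivatives has constant norm, and
\begin{align}\label{gauss}
\ip{U(\phi_1)}{U(\phi_2)}=e^{-(\phi_1-\phi_2)^2/2}.
\end{align}
In particular, $\|U\|=\|U'\|=1$, $\ip U{U'}=0$, $\ip U{U''}=-1$, and $\|U''\|^2=3$.

We write $\Ot(\beta_k)$ for a number or vector of norm at most $M(\log k)^M\beta_k$ for all large $k$, where $M$ is a constant. All asymptotic estimates refer to $k\to\infty$ and are uniform in the other variables, such as positions on an edge and indices $l\ge k$.

Fix $b\in(0,1]$ and $p\in\{0,1\}$, and define the spiral $X(\phi):=\phi^bU(\phi)$ for $\phi>0$. Let $(a_k)$, $(r_k)$, and $(\phi_k)$ be positive sequences defined for large $k$, with $(\phi_k)$ strictly increasing. Put
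\begin{align*}
x_k:=X(\phi_k),\qquad h_k:=\phi_{k+1}-\phi_k,\qquad\varepsilon_k:=h_k/a_k .
\end{align*}
We impose four conditions.
\begin{enumerate}
\item[(C1)] One of the following holds.

{\em Short steps:} $p=0$ and $a_k=a\in(2,3)$ is constant. We then put $c_k:=1$ and $\omega_*:=a/2-1$.

{\em Long steps:} $3+2p\le a_k\le a_{k+1}\le a_k+1/k$. We then put $c_k:=e^{p+(3-a_k)/2}\le1$ and $\omega_*:=1/2$.
\item[(C2)] $\|x_{k+1}-x_k\|=a_kr_k$.
\item[(C3)] $\varepsilon_k=\Ot(k^{-1/2})$, $1/\varepsilon_k=\Ot(k^{1/2})$, and $b/(\phi_k\varepsilon_k)\to q\in(0,\omega_*)$.
\item[(C4)] $\log(r_k/r_{k+1})=3\varepsilon_k^2(c_k^2/2+\eta_k)$, where $\eta_k>0$ and both $\eta_k$ and $1/\eta_k$ are $\Ot(1)$.
\end{enumerate}

Along the edge $[x_k,x_{k+1}]$, the residual will turn from the direction of this edge to that of the next one. The turning is governed by a nondecreasing function $Y_k$ from $[0,a_k]$ onto itself. For short steps, $Y_k(t):=t$. For long steps,
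\begin{align*}
Y_k(t):=\begin{cases}
c_k(t-p)_+&(0\le t\le p+1),\\
\min\{c_ke^{t-p-1},a_k\}&(p+1\le t\le a_k).
\end{cases}
\end{align*}
The decrease of the residual norm is governed by
\begin{align*}
v_k(t):=c_k^2\int_0^{(t-p)_+}(1-\xi)_+\,d\xi,\qquad
\chi_k(t):=\eta_k\frac{(t-p)_+}{a_k-p}.
\end{align*}
The term $v_k$ pays for the turning, and $\chi_k$ will absorb approximation errors. Note that $v_k(a_k)=c_k^2/2$ and
\begin{align}\label{pay}
v_k'+Y_kY_k'\ge(Y_k')^2\quad\text{a.e.},
\end{align}
because equality holds on $[0,p+1]$ and $0\le Y_k'\le Y_k$ afterwards.

Choose $\tau_k$ with $\tau_{k+1}=\tau_k+a_k$, and put $I_k:=[\tau_k,\tau_{k+1})$ and $u_k:=(x_{k+1}-x_k)/(a_kr_k)$. For $s=\tau_k+t\in I_k$, let $u(s)$ be the unit vector in the direction of
\begin{align}\label{dir}
u_k+\frac{Y_k(t)}{a_k}(u_{k+1}-u_k).
\end{align}
(This vector is nonzero for large $k$, as shown below.) Define
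\begin{align*}
&x(s):=x_k+tr_ku_k,&&r(s):=r_k\exp\left(-3\varepsilon_k^2(v_k(t)+\chi_k(t))\right),\\
&d(s):=r(s)u(s),&&\psi(s):=\tau_k+Y_k(t).
\end{align*}
These functions are continuous at the points $\tau_k$ and locally Lipschitz. A dot denotes differentiation with respect to $s$. We also put
\begin{align*}
&\bar\psi(s):=\tau_k,\qquad\dot v(s):=v_k'(t),\qquad\dot\chi(s):=\chi_k'(t),\\
&\sigma(s):=t-a_k/2,\qquad\omega(s):=Y_k(t)-\sigma(s)-1 .
\end{align*}
For short steps, $\omega=\omega_*$. For long steps,
\begin{align}\label{profile}
\omega\ge\frac12=\omega_*,\qquad Y_k\le e^{\sigma+1/2},\qquad
Y_k-2\sigma\ge1\ \text{ whenever } Y_k<a_k .
\end{align}
Indeed, $c_ke^{t-p-1}=e^{\sigma+1/2}$, so on the exponential piece \eqref{profile} follows from $e^\xi\ge\max\{1+\xi,2\xi\}$. On $[0,p+1]$, the function $\omega$ is nonincreasing, $2\sigma\le-1$, and $(t-p)_+\le e^{t-p-1}$. Where $Y_k=a_k$, we have $\omega\ge a_k/2-1$.

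For nearby points, nonexpansivity will reduce to a scalar inequality. For $s_1\le s_2$, write $\Delta s:=s_2-s_1$ and $\Delta\psi:=\psi(s_2)-\psi(s_1)\ge0$, and define
\begin{align*}
\Phi(s_1,s_2)&:=\int_{s_1}^{s_2}\!\!\int_{s_1}^{s_2}
\Big[\dot v(s)+\dot\psi(s)\big(\psi(s)-\bar\psi(\hat s)-\dot\psi(\hat s)\big)\Big]ds\,d\hat s\\
&=\Delta s\int_{s_1}^{s_2}\dot v+B\,\Delta\psi,
\quad\text{where}\quad
B:=\frac{\psi(s_1)+\psi(s_2)}2\Delta s-\int_{s_1}^{s_2}\bar\psi-\Delta\psi .
\end{align*}

\begin{lem}\label{lem:scalar}
Assume {\em(C1)} and fix $N\ge1$. If $k$ is sufficiently large, then $\Phi(s_1,s_2)\ge0$ whenever $s_1\le s_2$, $s_1\in I_k$, $s_2\in I_l$, and $l-k\le(\log k)^N$.
\end{lem}

\begin{proof}
For short steps, $\psi(s)=s$ and $\dot v=(1-s+\bar\psi)_+$. Hence
$\Phi=\Delta s\int_{s_1}^{s_2}(\dot v+s-\bar\psi-1)\,ds\ge0$.

Now consider long steps. Let $t_i,Y_{(i)},\sigma_i,\omega_i$ be the values of $t,Y,\sigma,\omega$ at $s_i$. If $l=k$, then \eqref{pay} and the Cauchy--Schwarz inequality give
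\begin{align*}
\Phi=\Delta s\int_{t_1}^{t_2}(v_k'+Y_kY_k')-\Big(\int_{t_1}^{t_2}Y_k'\Big)^2\ge0 .
\end{align*}
If $l=k+1$ and $Y_{(1)}=a_k$, then $\psi=\tau_{k+1}$ and $\dot v=0$ on $(s_1,\tau_{k+1})$. Moving the left endpoint from $\tau_{k+1}$ to $s_1$ increases $\Delta s$ and $B$, and leaves $\Delta\psi$ and $\int\dot v$ unchanged. Thus $\Phi(s_1,s_2)\ge\Phi(\tau_{k+1},s_2)\ge0$.

In the remaining cases, we show that $B>0$. We have $a_j=a_k+\Ot(1/k)$ for $k\le j\le l$, and $\sigma$ has integral zero on each $I_j$. Substituting $\psi(s_i)=s_i+Y_{(i)}-t_i$ and $\bar\psi(s)=s-\sigma(s)-a_j/2$ for $s\in I_j$, we get
\begin{align*}
2B=(\omega_1+\omega_2+2)\Delta s+\sigma_2^2-\sigma_1^2-2\Delta\psi+\Ot(1/k).
\end{align*}
Next, we use
\begin{align*}
&\Delta s=\Delta\psi-(\omega_2-\omega_1)+\Ot(1/k),\qquad
\Delta\psi=\tau_l-\tau_k-Y_{(1)}+Y_{(2)},\\
&(\omega_i+1)^2-\sigma_i^2=Y_{(i)}(Y_{(i)}-2\sigma_i),
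\end{align*}
to obtain
\begin{align*}
2B&=(\omega_1+\omega_2)(\tau_l-\tau_k-Y_{(1)})+Y_{(1)}(Y_{(1)}-2\sigma_1)\\
&\quad+Y_{(2)}(\omega_1+\sigma_2-1)+\Ot(1/k).
\end{align*}
By \eqref{profile}, the third term is at least $-e^{\sigma_2+1/2}(1/2-\sigma_2)_+\ge-1$. If $Y_{(1)}<a_k$, the first two terms add up to at least $(a_k-Y_{(1)})+Y_{(1)}\ge3$. If $Y_{(1)}=a_k$ and $l\ge k+2$, the first is at least $a_{k+1}\ge3$ and the second is nonnegative. Therefore $2B\ge2-o(1)$.
\end{proof}

\begin{lem}\label{lem:real}
Assume {\em(C1)--(C4)}. For every sufficiently large $k_0$, there is a nonexpansive mapping $T_0$ on $L^2(\R)$ such that
\begin{align}\label{T0}
T_0(0)=0,\qquad T_0(x(s))=x(s)+2d(s)\quad(s\ge\tau_{k_0}).
\end{align}
For any such mapping and any $k\ge k_0$, the function $P_k$ at $x_k$ has the unique minimizer $a_k/2$ over $(-\infty,a_k/2]$, and this step size leads to $x_{k+1}$.
\end{lem}

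\begin{proof}
We start with the second assertion. For $0\le t\le a_k$, we have $x_k(t/2)=x(\tau_k+t)$ and $P_k(t/2)=4r(\tau_k+t)^2$. This exceeds $4r_{k+1}^2$ when $t<a_k$. For $t<0$, \eqref{firm} gives $\ip{G(x_k(t/2))}{G(x_k)}\ge r_k^2$, and so $P_k(t/2)\ge P_k(0)$.

To prove existence, put $z(s):=x(s)+d(s)$ and
\begin{align*}
\Psi_0(s):=-\ip{d(s)}{z(s)},\quad
\Psi(s_1,s_2):=-\ip{d(s_2)-d(s_1)}{z(s_2)-z(s_1)}.
\end{align*}
Since $\|x+2d\|^2=\|x\|^2+4\ip d{x+d}$, the assignment \eqref{T0} is well defined and nonexpansive if $\Psi_0\ge0$ and $\Psi\ge0$ on $[\tau_{k_0},\infty)$. The Kirszbraun--Valentine theorem then provides $T_0$.

\medskip\noindent
{\em Step 1: expansions.}
By (C1) and (C3), $a_k=O(\log k)$, $\phi_k=\Ot(k^{1/2})$, and both $h_k$ and $1/\phi_k$ are $\Ot(k^{-1/2})$. Put
\begin{align*}
E(\phi):=\phi^{-b}X'(\phi)=U'(\phi)+\frac b\phi U(\phi),\qquad m_k:=\phi_k+\frac{h_k}2 .
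\end{align*}
For $\phi\ge1$, we have $\|E\|^2=1+b^2/\phi^2$, $E'=U''+O(1/\phi)$, $E''=O(1)$, and $X'',X'''=O(\phi^b)$. Taylor expansion at $m_k$ gives $x_{k+1}-x_k=h_k\phi_k^b(E(m_k)+\Ot(1/k))$. Thus
\begin{align}\label{rk}
r_k=\varepsilon_k\phi_k^b\big(1+\Ot(1/k)\big),\qquad u_k=E(m_k)+\Ot(1/k).
\end{align}
Each of $a_k,r_k,\phi_k$ changes by a factor $1+\Ot(1/k)$ from one index to the next. By \eqref{rk}, so do $\varepsilon_k$ and $h_k$. It follows that $u_{k+1}-u_k=h_kU''(\phi_k)+\Ot(1/k)$.

The vector \eqref{dir} has squared norm $1-y(1-y)\|u_{k+1}-u_k\|^2$, where $y:=Y_k/a_k$ satisfies $0\le y,y'\le1$. So its norm is $1+\Ot(1/k)$, and the derivative of its norm is $\Ot(1/k)$. Consequently, for $s=\tau_k+t\in I_k$,
\begin{align}\label{udot}
\begin{split}
u(s)&=u_k+\varepsilon_kY_k(t)U''(\phi_k)+\Ot(1/k),\\
\dot u(s)&=\varepsilon_k\dot\psi(s)U''(\phi_k)+\Ot(1/k)\quad\text{a.e.}
\end{split}
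\end{align}
Put $\theta=\theta(s):=\phi_k+(t+1)\varepsilon_k$. Both $z(s)$ and $X(\theta)$ equal $x_k+(t+1)r_kE(\phi_k)+\Ot(r_kk^{-1/2})$. Also, $m_k+\varepsilon_kY_k(t)-\theta=\varepsilon_k\omega(s)$. Hence
\begin{align}\label{zd}
z(s)=X(\theta)+\Ot(r_kk^{-1/2}),\qquad d(s)=\hat d(s)+\Ot(r_k/k),
\end{align}
where
\begin{align*}
\hat d(s):=r_kU'(\theta)+r_k\Big(\frac b\theta U(\theta)+\varepsilon_k\omega(s)U''(\theta)\Big).
\end{align*}

\medskip\noindent
{\em Step 2: comparison with the origin.}
By \eqref{rk}, \eqref{zd}, and (C3), for large $k$ and $s\in I_k$,
\begin{align}\label{origin}
\Psi_0(s)=r_k\theta^b\varepsilon_k\Big(\omega(s)-\frac b{\theta\varepsilon_k}\Big)+\Ot(r_k^2k^{-1/2})
\ge\frac{\omega_*-q}2r_k^2 .
\end{align}

From now on, let $s_1<s_2$, $s_1\in I_k$, and $s_2\in I_l$, with $k$ large. We write $d_i,\hat d_i,z_i,\theta_i,\omega_i$ for the values at $s_i$.

\medskip\noindent
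{\em Step 3: distant points.}
Suppose that $D:=\phi_l-\phi_k\ge\log k$. We have
\begin{align*}
\Psi=\Psi_0(s_1)+\Psi_0(s_2)+\ip{d_1}{z_2}+\ip{d_2}{z_1}.
\end{align*}
The vectors $d_1,z_1$ are linear combinations of $x_k,x_{k+1},x_{k+2}$ with bounded coefficients, and the same holds for $d_2,z_2$ with $l$ in place of $k$. By \eqref{gauss}, the last two terms are
\begin{align*}
O\big((\phi_k+D+1)^2e^{-(D-1)^2/2}\big)=O(k^{-2})=o(r_k^2).
\end{align*}
Thus $\Psi>0$ by \eqref{origin}.

\medskip\noindent
{\em Step 4: intermediate distances.}
Suppose that $\phi_l-\phi_k<\log k$ and $l-k>(\log k)^N$, where $N\ge1$ will be chosen shortly. By (C3), $l-k=\Ot(k^{1/2})$. So $r_j,\varepsilon_j,\phi_j$ vary by factors $1+\Ot(k^{-1/2})$ for $k\le j\le l$. Since $a_j>2$, the number $\Delta:=\theta_2-\theta_1$ satisfies
\begin{align}\label{Delta}
\varepsilon_k(\log k)^N\le\Delta\le2\log k .
\end{align}
The constants in the following $\Ot$-terms do not depend on $N$. We have $\hat d_2-\hat d_1=\Ot(r_k\Delta)$ and $X(\theta_2)-X(\theta_1)=\Ot(r_kk^{1/2}\Delta)$. Therefore \eqref{zd} gives
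\begin{align*}
\Psi=\big\langle\hat d_1,X(\theta_2)-X(\theta_1)\big\rangle
+\big\langle\hat d_2,X(\theta_1)-X(\theta_2)\big\rangle+\Ot(r_k^2k^{-1/2}\Delta).
\end{align*}
Put $\rho:=e^{-\Delta^2/2}$. By \eqref{gauss}, the $U'$-terms of $\hat d_1$ and $\hat d_2$ together contribute
\begin{align*}
(r_k\theta_2^b-r_l\theta_1^b)\Delta\rho\ge0 .
\end{align*}
The rest of $\hat d_1$ is $\Ot(r_kk^{-1/2})$, and $\theta_2^b-\theta_1^b=O(r_k\Delta)$ by \eqref{rk} and (C3). Within the same error, we may thus pair the rest of $\hat d_1$ with $\theta_1^b(U(\theta_2)-U(\theta_1))$. This gives
\begin{align*}
r_k\theta_1^b\varepsilon_k\Big(\omega_1(1-\rho+\Delta^2\rho)-\frac b{\theta_1\varepsilon_k}(1-\rho)\Big)
\ge\frac{\omega_*-q}2r_k^2(1-\rho).
\end{align*}
The rest of $\hat d_2$ is treated symmetrically. Since $1-\rho\ge\min\{\Delta^2,1\}/4$, we arrive at
\begin{align*}
\frac\Psi{r_k^2\Delta}\ge\frac{\omega_*-q}4\min\Big\{\Delta,\frac1\Delta\Big\}-\Ot(k^{-1/2}).
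\end{align*}
By \eqref{Delta} and (C3), we can fix $N$ so that this is positive for all large $k$.

\medskip\noindent
{\em Step 5: nearby points.}
Suppose that $l-k\le(\log k)^N$. Put $w:=\varepsilon_kU''(\phi_k)$, so that $\|w\|^2=3\varepsilon_k^2$. By \eqref{udot} and the definition of $r$, almost everywhere on $[\tau_k,\tau_{l+1}]$,
\begin{align*}
\dot u=\dot\psi\,w+\Ot(1/k),\quad r=r_k\big(1+\Ot(1/k)\big),\quad
\dot r=-3\varepsilon_k^2r_k(\dot v+\dot\chi)+\Ot(r_kk^{-2}).
\end{align*}
Let $s,\hat s\in[s_1,s_2]$, with $\hat s\in I_j$. Then $\dot x(\hat s)=r_ju_j$. Since $u_j=u(\tau_j)$ and $\psi(\tau_j)=\bar\psi(\hat s)$, integration gives
\begin{align*}
u(s)-u_j=\big(\psi(s)-\bar\psi(\hat s)\big)w+\Ot(1/k).
\end{align*}
As $u$ has norm one, $-\ip{\dot u(s)}{u_j}=\ip{\dot u(s)}{u(s)-u_j}$. Using $\dot d=\dot ru+r\dot u$, we obtain
\begin{align*}
-\big\langle\dot d(s),\dot x(\hat s)\big\rangle
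&=3\varepsilon_k^2r_k^2\Big[\dot v(s)+\dot\chi(s)+\dot\psi(s)\big(\psi(s)-\bar\psi(\hat s)\big)+\Ot(k^{-1/2})\Big],\\
\big\langle\dot d(s),\dot d(\hat s)\big\rangle
&=3\varepsilon_k^2r_k^2\Big[\dot\psi(s)\dot\psi(\hat s)+\Ot(k^{-1/2})\Big].
\end{align*}
If $s$ lies in an interval $(\tau_i,\tau_i+p)$, then $\dot d,\dot v,\dot\chi,\dot\psi$ all vanish at $s$, and both formulas hold with no error term. For almost every other $s$, (C4) gives $1/\dot\chi(s)=\Ot(1)$, so $\dot\chi(s)$ dominates the error terms. Integration over $[s_1,s_2]^2$ and Lemma \ref{lem:scalar} now give $\Psi\ge3\varepsilon_k^2r_k^2\Phi\ge0$.
\end{proof}

To produce data satisfying (C1)--(C4), we use the identity
\begin{align*}
\|X(\phi+h)-X(\phi)\|^2=\big((\phi+h)^b-\phi^b\big)^2+2\phi^b(\phi+h)^b\big(1-e^{-h^2/2}\big).
\end{align*}
Its right-hand side increases strictly from $0$ to $\infty$ with $h\ge0$. Hence (C2) determines $\phi_{k+1}$ from $\phi_k,a_k,r_k$. The identity also shows that
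\begin{align}\label{chord}
\phi_k\to\infty\ \text{ and }\ a_kr_k/\phi_k^b\to0\quad\text{imply}\quad
h_k\to0\ \text{ and }\ \varepsilon_k\sim r_k/\phi_k^b .
\end{align}

\subsubsection{Proof of Theorem \ref{thm:1}(ii)}

Suppose that \eqref{series} fails. We first choose slowly varying step sizes. Put $\zeta(a):=e^{-a}/a$ and, for $k\ge16$,
\begin{align*}
\tilde a_k:=\min\{2A_k,2\log\log k\},\qquad
a_k:=\min_{16\le j\le k}\Big(\tilde a_j+\log\frac kj\Big).
\end{align*}
The sequence $(\tilde a_k)$ is nondecreasing and $\sum_k\zeta(\tilde a_k)/k<\infty$. Since $a_{k+1}=\min\{a_k+\log(1+1/k),\tilde a_{k+1}\}$ and $a_k\le\tilde a_k$, we have $a_k\le a_{k+1}\le a_k+1/k$. If $j$ attains the minimum defining $a_k$, then
\begin{align*}
\zeta(a_k)\le\frac jk\zeta(\tilde a_j)\le\frac{16}k\sum_{i=16}^k\zeta(\tilde a_i).
\end{align*}
Dividing by $k$ and exchanging the order of summation gives $\sum_k\zeta(a_k)/k<\infty$. In particular, $a_k\to\infty$.

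Take $b=p=1$ and
\begin{align*}
r_k:=4\exp\Big(6e^5\sum_{j\ge k}\frac{\zeta(a_j)}j\Big),
\end{align*}
which decreases to $4$. Start with $\phi_k=1$ at an index where $a_k\ge5$, and define the later $\phi_k$ by (C2). Then (C1) holds with long steps and $c_k^2=e^{5-a_k}$.

For $\phi\ge1$ we have $\|X'(\phi)\|\le2\phi$, so $\phi_{k+1}^2-\phi_k^2\ge a_kr_k\ge1$. Thus \eqref{chord} applies, and gives $\varepsilon_k\sim4/\phi_k$ and $\phi_{k+1}^2-\phi_k^2\sim8a_k$. Since $(k+1)a_{k+1}-ka_k\sim a_k$, it follows that
\begin{align}\label{asym}
\phi_k^2\sim8ka_k,\qquad\varepsilon_k^2\sim\frac2{ka_k},\qquad h_k\phi_k\sim4a_k .
\end{align}
Hence (C3) holds with $q=1/4$. Moreover,
\begin{align*}
\log\frac{r_k}{r_{k+1}}=\frac{6c_k^2}{ka_k}\sim3\varepsilon_k^2c_k^2,\qquad(\log k)^{-2}\le c_k^2\le1,
\end{align*}
so (C4) holds with $\eta_k\sim c_k^2/2$.

Let $T_0$ be given by Lemma \ref{lem:real}. It remains to control each search line beyond $x_{k+1}$, and we do so by a projection. Let $\Gamma$ be the closed convex hull of $\{0\}\cup\{x_j\colon j\ge k_0\}$, and put
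\begin{align*}
T:=T_0\circ P_\Gamma .
\end{align*}
This mapping is nonexpansive and also satisfies \eqref{T0}. The concavity argument in the next proof is an elementary case of the variation diminishing property of the Gaussian kernel \cite{Karlin}.

\begin{lem}\label{lem:ray}
If $k_0$ is sufficiently large, then $\|x-T(x)\|>2r_{k+1}$ for all $k\ge k_0$ and all $x=x_{k+1}+\beta(x_{k+1}-x_k)$ with $\beta>0$.
\end{lem}

\begin{proof}
Put $y:=P_\Gamma(x)$, $\nu:=x-y$, and $M:=\ip\nu y=\max_{w\in\Gamma}\ip\nu w$.

\medskip\noindent
{\em Step 1: $M>0$.}
We claim that $\ip{x_j}{x_{k+1}}\le\|x_{k+1}\|^2$ for all $j\ge k_0$. For $j\le k+1$, this holds because the norms $\|x_j\|=\phi_j$ increase. For $j>k+1$, \eqref{asym} gives $\xi:=\phi_j-\phi_{k+1}\ge2/\phi_{k+1}$. Then $\log(\phi_j/\phi_{k+1})\le\xi/\phi_{k+1}\le\xi^2/2$, and the claim follows from \eqref{gauss}. Consequently,
\begin{align*}
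\ip y{x_{k+1}}\le\|x_{k+1}\|^2<\ip x{x_{k+1}} .
\end{align*}
Thus $M\ge\ip\nu{x_{k+1}}>0$, and in particular $\nu\ne0$.

\medskip\noindent
{\em Step 2: $y$ lies on the polygon.}
The vector $\nu$ is a limit of finite linear combinations of the $U(\phi_j)$ in which every coefficient with $j\ne k+1$ is nonpositive. The function $e^{(\phi-\phi_{k+1})^2/2}\ip{U(\phi_j)}{U(\phi)}$ is the exponential of an affine function of $\phi$, and is constant for $j=k+1$. Therefore $R(\phi):=e^{(\phi-\phi_{k+1})^2/2}\ip\nu{U(\phi)}$ is concave. It follows that
\begin{align*}
F(\phi):=\ip\nu{X(\phi)}=\phi\,e^{-(\phi-\phi_{k+1})^2/2}R(\phi)
\end{align*}
is positive exactly on an interval, is strictly log-concave there, and satisfies $\limsup_{\phi\to\infty}F(\phi)\le0$. Hence $M=\sup_jF(\phi_j)$ is attained on a set $J$ consisting of one index or two consecutive indices. On all other generators of $\Gamma$, the functional $\ip\nu\cdot$ is at most some $M'<M$.

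In convex combinations of generators converging to $y$, the total weight of these other generators must tend to zero. Along a subsequence, the weights on $J$ converge and define a point $\bar y\in\mathrm{conv}\{x_j\colon j\in J\}$. Since $\sup_j\ip{x_j}{U(\phi)}<\infty$ for each $\phi$, the vector $y-\bar y$ is orthogonal to every $U(\phi)$. It also lies in their closed span, so $y=\bar y$. Thus $y=x(s)$ for some $s\in I_l$ with $l\ge k_0$.

\medskip\noindent
{\em Step 3: the residual at $x$.}
If $s=\tau_l$, then $d(s)=r_lu_l$ and $\ip\nu{u_l}\le0$. If $s>\tau_l$, then $F(\phi_l)=F(\phi_{l+1})=M$, so $\ip\nu{u_l}=0$ and $\ip\nu{u_{l+1}}\le0$. In both cases $\ip\nu{d(s)}\le0$, and
\begin{align*}
\|x-T(x)\|^2=\|\nu-2d(s)\|^2\ge\|\nu\|^2+4r(s)^2 .
\end{align*}
If $s\le\tau_{k+1}+1$, then $r(s)\ge r_{k+1}$ because $p=1$, and we are done.

Suppose that $s>\tau_{k+1}+1$, and put $D:=\phi_{l+1}-\phi_{k+1}\ge h_{k+1}$. By (C4), $r_{k+1}^2-r(s)^2=O(\sum_{j=k+1}^l\varepsilon_j^2)=O(D^2/a_k^2)$. This difference is also at most $r_{k+1}^2-16=o(1)$. Thus
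\begin{align}\label{small}
r_{k+1}^2-r(s)^2=o(1)\min\{1,D^2\}.
\end{align}
To bound $\|\nu\|$ from below, put $\hat\phi:=m_k-h_k^{-1}\log(\phi_{k+1}/\phi_k)$ and
\begin{align*}
F_0(\phi):=\big\langle U(\hat\phi),X(\phi)\big\rangle=\phi\,e^{-(\phi-\hat\phi)^2/2}.
\end{align*}
Then $F_0(\phi_k)=F_0(\phi_{k+1})=\langle U(\hat\phi),x\rangle\sim\phi_k$. Since $(\log F_0)''\le-1$,
\begin{align*}
F_0(\phi_j)\le F_0(\phi_{k+1})e^{-(\phi_j-\phi_{k+1})^2/2}\quad(j\ge k+1).
\end{align*}
If $l=k+1$, the point $y$ gives weight at least $1/a_{k+1}$ to $x_{k+2}$. If $l\ge k+2$, then $h_l\le2h_{l-1}$ implies $\phi_l-\phi_{k+1}\ge D/3$. In either case,
\begin{align*}
\|\nu\|\ge\big\langle U(\hat\phi),x-y\big\rangle
\ge\frac{F_0(\phi_{k+1})}{a_{k+1}}\big(1-e^{-D^2/18}\big)\ge c\min\{1,D\}
\end{align*}
for a constant $c>0$. The last inequality uses $D\ge h_{k+1}$ and \eqref{asym}. Together with \eqref{small}, this gives $\|\nu\|^2+4r(s)^2>4r_{k+1}^2$ for large $k$. None of these estimates depends on $k_0$ or $\beta$.
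\end{proof}

Start Algorithm \ref{algo} at $x_{k_0}$ with $n_0:=k_0$. By Lemmas \ref{lem:real} and \ref{lem:ray}, the unique minimizer of $P_k$ over $\R$ is $a_k/2\in[1/2,A_k]$, and the next iterate is $x_{k+1}$. Finally, $\|x_k-T(x_k)\|=2r_k\to8$ and $\|x_k\|=\phi_k\to\infty$. This proves Theorem \ref{thm:1}(ii). \qed

\subsection{Convergence rate analysis of Algorithm \ref{algo}}

We now fix the search interval.

\begin{thm}\label{thm:2}
Let $A_n=A\in[1/2,\infty)$ for all $n$, let $n_0=0$, and put $K:=K(2A)$.
\begin{enumerate}
\item[{\em(i)}] There is a constant $M_A$, depending only on $A$, such that every sequence generated by Algorithm \ref{algo} satisfies
\begin{align*}
\|x_n-T(x_n)\|\le M_A\,\mathrm{dist}(x_0,\Fix(T))\,n^{-1/(2+2K)}\quad(n\ge1).
\end{align*}
If $A\le1$, the exponent is $1/2$ and $(x_n)$ converges weakly to a fixed point.
\item[{\em(ii)}] Let $A>1$ and $1/(2+\frac23K)<\gamma<1/2$. There are a nonexpansive mapping $T$ on $L^2(\R)$ with $T(0)=0$ and a point $x_0$ such that $\alpha_n=A$ is the unique minimizer of $P_n$ over $(-\infty,A]$ for all $n$, and both
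\begin{align*}
n^\gamma\|x_n-T(x_n)\|\quad\text{and}\quad n^{\gamma-1/2}\|x_n\|
\end{align*}
have positive finite limits. In particular, $(x_n)$ is unbounded.
\end{enumerate}
\end{thm}

\begin{proof}
(i) We may assume that $r_n>0$. Put $W_k:=V_k+(2A+2)^2r_k^2$. For $k<n$, Lemma \ref{lem:step}(ii) gives
\begin{align*}
W_{k+1}\le(1+K\delta_k)W_k\le(1-\delta_k)^{-K}W_k=(r_k/r_{k+1})^{2K}W_k .
\end{align*}
Hence $V_k\le\overline W:=W_0(r_0/r_n)^{2K}$ for $k\le n$. Put $\Lambda:=\exp(72Ae^{2A})$. Since $\delta_k\in[0,1]$, Lemma \ref{lem:step}(i) and the convexity of the exponential give $V_{k+1}+r_k^2\le V_k+\Lambda\delta_k\overline W$. Dividing by $r_k^2$ and using $\delta_k/r_k^2\le r_{k+1}^{-2}-r_k^{-2}$, we find
\begin{align*}
1\le\frac{V_k}{r_k^2}-\frac{V_{k+1}}{r_{k+1}^2}+(1+\Lambda)\overline W\Big(\frac1{r_{k+1}^2}-\frac1{r_k^2}\Big).
\end{align*}
Summing over $k<n$ and using $V_0\le\overline W$ gives $n\le(1+\Lambda)\overline W/r_n^2$. As $r_0^2\le V_0$,
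\begin{align*}
n\,r_n^{2+2K}\le(1+\Lambda)\big(1+(2A+2)^2\big)V_0^{1+K}.
\end{align*}
This is the asserted bound, since $x^\star\in\Fix(T)$ is arbitrary. If $A\le1$, then $K=0$ and $(V_n)$ is nonincreasing for every $x^\star$, so Opial's argument applies.

(ii) Take $a_k=a:=2A$, $p:=0$, and $b:=1-2\gamma\in(0,1)$. Condition (C1) holds with a constant $c_k=c$, and $K=2a\omega_*/c^2$ for both short and long steps. The assumption on $\gamma$ means that $b/(1-b)<K/3$. We can therefore choose $q\in(0,\omega_*)$ with
\begin{align}\label{q}
\frac{(1-b)aq}b>\frac32c^2 .
\end{align}
Starting from $\phi_1:=1$, define $r_k:=(b/q)\phi_k^{b-1}$, and define $\phi_{k+1}$ by (C2). Then $\phi_k\to\infty$, since otherwise $(x_k)$ would converge while $r_k$ stayed away from zero. By \eqref{chord}, $\varepsilon_k\sim b/(q\phi_k)$. Hence $\phi_k^2\sim2abk/q$, and (C3) holds. Furthermore,
\begin{align*}
\log\frac{r_k}{r_{k+1}}\sim\frac{(1-b)h_k}{\phi_k}\sim\frac{(1-b)aq}b\,\varepsilon_k^2 .
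\end{align*}
By \eqref{q}, (C4) holds with $\eta_k$ tending to a positive limit. Let $T:=T_0$ be given by Lemma \ref{lem:real}, and start the algorithm at $x_{k_0}$. We have $\|x_k-T(x_k)\|=(2b/q)\phi_k^{-2\gamma}$ and $\|x_k\|=\phi_k^{1-2\gamma}$. Shifting the index by $k_0$ finishes the proof.
\end{proof}

Theorem \ref{thm:2} implies \eqref{gamma}. The steps in part (ii) give a strictly smaller residual than every nominal step in $(0,1)$. Thus, if the margin $\epsilon$ in the test of \cite{GFB} is replaced by a mere strict decrease, the iterates in a Hilbert space need not even be bounded.

\section{Application of Algorithm \ref{algo} to constrained smooth convex optimization}\label{sec:3}

Let $C\subset H$ be closed and convex, and let $f\colon H\to\R$ be convex with an $L$-Lipschitz gradient. Assume that $f$ attains its minimum $f^\star$ over $C$. As in \cite[Section 3]{Iiduka}, the minimizers are the fixed points of the nonexpansive mapping
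\begin{align}\label{PG}
T:=P_C(\mathrm{Id}-\lambda\nabla f).
\end{align}
We take $\lambda\in(0,1/L)$. For this mapping, Lemma \ref{lem:turn} shows that the length of a fixed search interval does not affect the exponent in the guarantee.

\begin{thm}\label{thm:3}
Let $T$ be given by \eqref{PG} and let $A_n=A\in[1/2,\infty)$ for all $n$. Every sequence generated by Algorithm \ref{algo} converges weakly to a minimizer of $f$ over $C$, and
\begin{align*}
f(T(x_n))-f^\star=o(1/n),\qquad\|x_n-T(x_n)\|=o(1/n).
\end{align*}
\end{thm}

\begin{proof}
Let $y\in H$, $w\in C$, and $Q:=y-T(y)$. Smoothness and convexity give $f(T(y))-f(w)\le\ip{\nabla f(y)}{T(y)-w}+\frac L2\|Q\|^2$. The projection satisfies $\ip{Q-\lambda\nabla f(y)}{T(y)-w}\ge0$. Together these give the standard inequality
\begin{align}\label{three}
\lambda\big(f(T(y))-f(w)\big)\le\ip Q{y-w}-\Big(1-\frac{\lambda L}2\Big)\|Q\|^2 .
\end{align}
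We may assume that the algorithm does not stop. Put $Q_n:=x_n-T(x_n)$, $F_n:=\lambda(f(T(x_n))-f^\star)\ge0$, and $\mu_n:=\|Q_n\|^2-\|Q_{n+1}\|^2\ge0$. Lemma \ref{lem:turn} gives $\|Q_{n+1}-Q_n\|^2\le e^{4A}\mu_n$. Hence
\begin{align*}
\big|\ip{Q_{n+1}}{Q_n}-\|Q_{n+1}\|^2\big|=\frac12\big|\mu_n-\|Q_{n+1}-Q_n\|^2\big|\le e^{4A}\mu_n .
\end{align*}
Apply \eqref{three} with $y=x_{n+1}$ and $w=T(x_n)$, so that $y-w=(1-\alpha_n)Q_n$. Since $|1-\alpha_n|\le A$,
\begin{align*}
F_{n+1}-F_n\le-\Big(\alpha_n-\frac{\lambda L}2\Big)\|Q_{n+1}\|^2+Ae^{4A}\mu_n .
\end{align*}
Thus $S_n:=F_n+Ae^{4A}\|Q_n\|^2$ satisfies
\begin{align}\label{S}
S_{n+1}\le S_n-\frac{1-\lambda L}2\|Q_{n+1}\|^2,
\end{align}
and $\sum_n\|Q_n\|^2<\infty$.

Next, \eqref{three} with $y=x_n$ and $w=x^\star$ gives $F_n\le\ip{Q_n}{x_n-x^\star}$. Therefore $V_{n+1}\le V_n-F_n+A^2\|Q_n\|^2$. It follows that $(V_n)$ converges for every minimizer $x^\star$, which yields weak convergence, and that $\sum_nF_n<\infty$. So $(S_n)$ is summable and nonincreasing, whence $F_n\le S_n=o(1/n)$. Finally, summing \eqref{S} from $n$ to $2n-1$ gives $\frac{1-\lambda L}2n\|Q_{2n}\|^2\le S_n$. Since $(\|Q_n\|)$ is nonincreasing, $\|Q_n\|=o(1/n)$.
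\end{proof}

\section{Conclusion and Future Work}\label{sec:4}

We determined how far an exact residual line search in the Krasnosel'ski\u\i-Mann algorithm can be extended. Up to the endpoint $1$, weak convergence and the classical rate are retained. Any larger fixed endpoint still drives the residual to zero, but it lowers the worst-case exponent and permits unbounded iterates. Growing endpoints drive the residual to zero exactly under condition \eqref{series}. For the projected gradient mappings of Section \ref{sec:3}, every fixed endpoint is safe.

Two questions are left open. The first is the exact value of $\gamma(A)$ for $A>1$. The factor three between the bounds in \eqref{gamma} is the value of $\|U''\|^2$ for the Gaussian curve, and it has no effect on \eqref{series}. The second concerns finite dimensions. Our spirals never return to a direction that they have left, which requires an infinite-dimensional space, and longer search intervals may be admissible in a fixed dimension.

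\begin{thebibliography}{99}

\bibitem{BC}
Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces. Springer (2011)

\bibitem{BT}
Bauschke, H.H., Tung, T.T.: Ces\`aro means of firmly nonexpansive iterates need not converge strongly. arXiv:2605.25491 (2026)

\bibitem{BP}
Bolte, J., Pauwels, E.: Curiosities and counterexamples in smooth convex optimization. arXiv:2001.07999 (2020)

\bibitem{CSV}
Cominetti, R., Soto, J.A., Vaisman, J.: On the rate of convergence of Krasnosel'ski\u\i-Mann iterations and their connection with sums of Bernoullis. Israel Journal of Mathematics \textbf{199}, 757--772 (2014)

\bibitem{GL}
Genel, A., Lindenstrauss, J.: An example concerning fixed points. Israel Journal of Mathematics \textbf{22}, 81--86 (1975)

\bibitem{GFB}
Giselsson, P., F\"alt, M., Boyd, S.: Line search for averaged operator iteration. arXiv:1603.06772 (2016)

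\bibitem{Iiduka}
Iiduka, H.: Line search fixed point algorithms based on nonlinear conjugate gradient directions: application to constrained smooth convex optimization. arXiv:1509.05605 (2015)

\bibitem{Karlin}
Karlin, S.: Total Positivity, Vol. I. Stanford University Press (1968)

\bibitem{KK}
Krasnosel'ski\u\i, M.A., Kre\u\i n, S.G.: An iteration process with minimal residuals. Matematicheski\u\i\ Sbornik \textbf{31(73)}, 315--334 (1952)

\bibitem{MP}
Magnanti, T.L., Perakis, G.: Solving variational inequality and fixed point problems by line searches and potential optimization. Mathematical Programming \textbf{101}, 435--461 (2004)

\bibitem{Opial}
Opial, Z.: Weak convergence of the sequence of successive approximations for nonexpansive mappings. Bulletin of the American Mathematical Society \textbf{73}, 591--597 (1967)

\bibitem{TP}
Themelis, A., Patrinos, P.: SuperMann: a superlinearly convergent algorithm for finding fixed points of nonexpansive operators. arXiv:1609.06955 (2016)

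\bibitem{Val}
Valentine, F.A.: A Lipschitz condition preserving extension for a vector function. American Journal of Mathematics \textbf{67}, 83--93 (1945)

\end{thebibliography}

\end{document}
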